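\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\title{The Price of Pain-Free Privacy:\\ Tight Limits for Simulation-Based Privatisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

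\begin{abstract}
Sensitivity sampling privatises a black-box program by running it on
simulated data. Its guarantee fails on a fraction $\gamma$ of database
pairs, and small $\gamma$ takes many runs. We determine what \emph{any}
mechanism can achieve with the same resources. For real-valued programs of
sensitivity $\Delta$ on $n$ records and any polynomial budget of $m$
evaluations, the optimal error is $\Delta\sqrt{1+\min\{n,1/(m\gamma)\}}$ up to
a factor $n^{o(1)}$. A new sampler that replaces blocks of records attains
this rate. The lower bound covers adaptive mechanisms that hold a perfect
simulator and need only be private and accurate on random data. Thus for
negligible $\gamma$, polynomial effort gains no polynomial factor over
ignoring the database. For worst-case differential privacy we also identify
the subpolynomial gain: the optimal error is
$\Delta\sqrt n\,e^{-\Theta(\sqrt{\log m})}$.
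\end{abstract}

\section{Introduction}

The standard mechanisms of differential privacy \citep{DMNS06,MT07} need a
bound on the sensitivity of the function being released. \citet{RA17}
proposed to measure sensitivity instead of deriving it. Their sampler runs the
target on neighbouring databases drawn from a public distribution, and
calibrates noise to an order statistic of the observed differences. With
$O(\gamma^{-2}\log(1/\gamma))$ runs it gives random differential privacy
\citep{HRW12}, meaning privacy on all but a $\gamma$ fraction of pairs. They
observe that effort, privacy and utility compete, and tune their sampler
along each of these axes.

Is this competition a feature of their sampler, or of the problem? A
mechanism could do much more than calibrate offline. It could probe the target
around the real database, compare what it sees with simulations, and repair
suspicious values. One might hope that such checks make $\gamma$
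cryptographically small, or zero, at polynomial cost. Existing lower bounds
leave this possible, since they require accuracy on worst-case databases or
withhold the data distribution. We show that the hope is false, and find the
optimal exchange rate between the three quantities.

\para{Contributions.} We give:
\begin{enumerate*}[label=\roman*)]
\item A lower bound relating effort, confidence and error for all black-box
mechanisms with a simulator;
\item A block sampler, valid for any target in any normed space, that matches
this bound for real targets up to subpolynomial factors;
\item The optimal error under worst-case privacy, up to the constant in
$e^{-\Theta(\sqrt{\log m})}$; and
\item To our knowledge the first superpolynomial evaluation lower bounds for
privatisation on random data from a known distribution. They are
quasi-polynomial for real targets, and $\exp(n^{\Omega(1)})$ for vector
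targets under pure privacy.
\end{enumerate*}

\para{Related Work.}
\citet{JR13} introduced privatisation of untrusted functions through local
Lipschitz filters, whose worst-case complexity was studied by \citet{AJMR15}
and \citet{LLRV25}. \citet{DJRT13} obtain privacy on most databases by testing
the Lipschitz property under a product distribution, and \citet{XD23}
calibrate noise by simulation for a different privacy notion.

The term \emph{wrapper} is due to \citet{KL23}. The closest result to ours is
by \citet{LRSS25}. They construct wrappers with optimal error, and prove that
these need $n^{\Omega(\epsilon^{-1}\log\min\{\text{range size},\,1/\delta\})}$
evaluations. Their bound requires privacy and accuracy on \emph{every}
database, and their hard target is chosen together with the database. It does
not apply when the target is fixed and the data are then drawn at random.
\citet{SS26} and \citet{BLMS26} prove lower bounds for i.i.d.\ data from an
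\emph{unknown} distribution under which the target is essentially constant.
With a simulator, one evaluation solves those instances. \citet{AAS26} give
wrappers for vector targets.

From \citet{LRSS25} we take the idea of hiding a jump behind a few
coordinates and applying group privacy. The new difficulty is to plant such
jumps next to almost a $1/m$ fraction of all databases at once, so that both
sides of a jump look like typical points of low-sensitivity functions. We do
this with random cells at two scales, which resemble the hash functions of
\citet{DIIM04}.

Our sampler uses propose-test-release \citep{DL09} and a metric centre in the
style of \citet{NRS07}. Lemma~\ref{lem:smooth} is a version of the principle
that resampling stabilises bounded functions \citep{SBW24}. Our worst-case
private wrapper adapts the covering-design mechanism of \citet{SS26}, itself
based on \citet{FDY22}.

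\section{Background}

A \emph{target} is a map $f:\dom^n\to\B$ from databases of $n\ge2$ records to
a normed space. Its \emph{global sensitivity} is the supremum of
$\|f(D)-f(D')\|$ over databases differing in one record. All maps are
measurable, logarithms are natural, and $0<\epsilon\le1$ throughout.

\begin{defn}
A law $\mu$ is \emph{$(\epsilon,\delta)$-close} to $\mu'$ if
$\mu(R)\le e^\epsilon\mu'(R)+\delta$ for all events $R$. A mechanism is
$(\epsilon,\delta)$-\emph{differentially private} (DP) if this holds for its
response laws on every pair of databases differing in one record.
\end{defn}

\begin{defn}[\citealp{RA17}]
A family of mechanisms $(M_\Delta)_{\Delta\ge0}$ with inputs in $\B$ is
\emph{sensitivity-induced $(\epsilon,\delta)$-private} if $M_\Delta(y)$ is
$(\epsilon,\delta)$-close to $M_\Delta(y')$ whenever $\|y-y'\|\le\Delta$.
\end{defn}

Examples include the Laplace, Gaussian and exponential mechanisms.

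Fix a distribution $P$ on $\dom$. A \emph{replacement step} overwrites a
uniformly chosen position with a fresh draw from $P$. \emph{Random neighbours}
are $D\sim P^n$ and the result $D'$ of one step from $D$. This pair is
exchangeable.

\begin{defn}[\citealp{HRW12}]
Let a mechanism use a random \emph{seed} independent of the data, as well as
private coins. It preserves \emph{$(\epsilon,\delta,\gamma)$-random
differential privacy} (RDP) if, with probability at least $1-\gamma$ over the
seed and random neighbours $D,D'$, its response law on $D$ is
$(\epsilon,\delta)$-close to that on $D'$.
\end{defn}

\begin{rem}
The seed represents offline simulation, whose failures \citet{RA17} also
charge to $\gamma$. We replace a random record, not the last one, so that
discarding the last record does not count as privacy. For symmetric mechanisms
the two conventions agree.
\end{rem}

\section{Problem Statement}

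A curator receives an arbitrary program, which may or may not have
sensitivity at most $\Delta$. Privacy must hold in either case. Accuracy is
expected when the sensitivity really is small.

\begin{defn}
A \emph{wrapper} is a mechanism that knows $P$ and $\Delta$, receives a
database $D$, and may evaluate $f$ adaptively on any databases. It is RDP, or
DP, if it is so for every $f$. It has \emph{error} $\alpha$ and \emph{effort}
$m$ if for every $f$ of global sensitivity at most $\Delta$, on $D\sim P^n$:
\begin{enumerate*}[label=\roman*)]
\item its response is within $\alpha$ of $f(D)$ with probability at least
$0.9$; and
\item it makes at most $m$ evaluations in expectation, counting those made
offline.
\end{enumerate*}
\end{defn}

These requirements are weak, which strengthens the lower bound. In particular
a wrapper may spend unlimited effort once it has caught the target exceeding
sensitivity $\Delta$. Our own wrappers have bounded effort on all inputs and
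need only samples from $P$.

There are two baselines for real targets. If $\Delta$ could be trusted, the
Laplace mechanism would have error $O(\Delta/\epsilon)$. Responding with $f(Z)$
for a simulated $Z\sim P^n$ ignores the data, and has error $2\Delta\sqrt n$ by
McDiarmid's inequality. Our main result locates the optimum between them.

\begin{thm}\label{thm:main}
Let $\B=\reals$ and fix $\epsilon\in(0,1]$ and $b\ge1$. Let $\alpha^\star$ be
the infimum of $\alpha\ge\Delta$ such that, for every $P$, some
$(\epsilon,\delta,\gamma)$-RDP wrapper has error $\alpha$ and effort $m$. As
$n\to\infty$:
\begin{enumerate}[label=(\alph*)]
\item If $\delta=n^{-b}$ and $\log^4n\le m\le n^b$, then uniformly in
$\gamma\in[0,1]$,
\[
\alpha^\star=\Delta\sqrt{1+\min\Big\{n,\frac1{m\gamma}\Big\}}\cdot n^{\pm o(1)} .
\]
\item If $0\le\delta\le1/n$, $n\le m\le n^{\log n}$ and $0\le\gamma\le1/(mn)$,
then
\[
\alpha^\star=\Delta\sqrt n\cdot e^{-\Theta(\sqrt{\log m})} ,
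\]
and an $(\epsilon,0)$-DP wrapper attains the upper bound.
\end{enumerate}
The lower bounds hold already for $P$ uniform on $[0,1)$ and for targets
symmetric in their records.
\end{thm}

\begin{exa}
Consider estimators with $\Delta=1/n$, and take $\gamma=n^{-3}$. Up to factors
$n^{o(1)}$, effort $n^3$ buys error $n^{-1}$, effort $n^{2.5}$ buys
$n^{-3/4}$, and effort $n^2$ buys only the trivial $n^{-1/2}$. None of these
errors can be improved.
\end{exa}

\section{The Block Sampler}

For $s>0$, let $N_sD$ be the result of applying a $\mathrm{Poisson}(s)$ number
of replacement steps to $D$. Equivalently, each record is independently
redrawn from $P$ with probability $1-e^{-s/n}$.
Algorithm~\ref{alg:sampler} measures how far this moves the target, so that
one simulation examines about $s$ replacements together.

Large jumps can cancel within a block, so the measured radius does not justify
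adding noise to $f(D)$ itself. Algorithm~\ref{alg:respond} instead tests
whether the values $f(N_sD)$ form a cluster, and releases a noisy centre of
that cluster. For $\delta\in(0,1)$ it uses
\[
\beta=\frac{\delta}{16},\qquad
\xi=\frac{\epsilon}{256\log(1/\beta)},\qquad
K=\big\lceil\xi^{-2}\log(1/\beta)\big\rceil .
\]

\begin{algorithm}[t]
\caption{\textsc{BlockSampler}}\label{alg:sampler}
\begin{algorithmic}
\STATE \textbf{Input:} target $f$, distribution $P$, sample size $m_0$, block size $s$
\FOR{$i=1$ \textbf{to} $m_0$}
\STATE Draw $Z\sim P^n$ and set $G_i=\|f(Z)-f(N_sZ)\|$
\ENDFOR
\STATE \textbf{return} $r=\max_iG_i$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Test-Then-Respond}}\label{alg:respond}
\begin{algorithmic}
\STATE \textbf{Input:} database $D$; $f,P,s$; radius $r$ from Algorithm~\ref{alg:sampler}; mechanisms $M_\Delta$
\STATE Draw independent copies $y_1,\dots,y_K,y'_1,\dots,y'_K$ of $f(N_sD)$
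\STATE Let $\hat\eta$ be the fraction of $j$ with $\|y_j-y'_j\|>2r$
\STATE Let $\hat y$ be a $y_j$ having the most points $y'_l$ within distance $2r$
\IF{$\hat\eta+\mathrm{Lap}(8\xi/\epsilon)\le1/16$}
\STATE \textbf{respond} $M_{6r}(\hat y)$
\ELSE
\STATE \textbf{respond} $\bot$
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Practicalities}

Neither algorithm needs a claimed sensitivity. The $2m_0$ evaluations of
Algorithm~\ref{alg:sampler} are offline, and its randomness is the seed. Only
$2K=O(\epsilon^{-2}\log^3(2/\delta))$ evaluations touch real data, whatever the
values of $n$ and $\gamma$. All evaluations can run in parallel. We have not
optimised constants.

\section{Analysis}

We first show that averaging over blocks makes any bounded function stable,
and more so where its average is small.

\begin{lem}\label{lem:smooth}
Let $\varphi:\dom^n\to[0,1]$ and $\Phi(D)=\E\varphi(N_sD)$. For every fixed
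$D$, with $D'$ one replacement step from $D$,
\[
\E\big(\Phi(D')-\Phi(D)\big)^2\le\Phi(D)/s .
\]
\end{lem}

\begin{proof}
Put $p=1-e^{-s/n}$ and $W=N_sD$, which has independent records. Let
$\psi_i(a)$ be the mean of $\varphi(W)$ after record $i$ of $W$ is set to $a$.
If $D'$ puts $a$ in position $i$, then
$\Phi(D')-\Phi(D)=(1-p)(\psi_i(a)-\psi_i(D_i))$. Since $W_i$ is a fresh draw
with probability $p$ and is $D_i$ otherwise,
\[
\Var\psi_i(W_i)\ge p(1-p)\,\E_{a\sim P}\big(\psi_i(a)-\psi_i(D_i)\big)^2 .
\]
The variables $\psi_i(W_i)-\Phi(D)$ are projections of $\varphi(W)-\Phi(D)$
onto mutually orthogonal subspaces. Hence
$\sum_i\Var\psi_i(W_i)\le\Var\varphi(W)\le\Phi(D)$. Averaging over $i$ gives
the bound $(1-p)\Phi(D)/(pn)$, and $pn/(1-p)=n(e^{s/n}-1)\ge s$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $M_\Delta$ be sensitivity-induced $(\epsilon/2,\delta/2)$-private. For
every $P$ and every $f:\dom^n\to\B$,
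Algorithms~\ref{alg:sampler}--\ref{alg:respond} preserve
$(\epsilon,\delta,\gamma)$-RDP with
\[
\gamma=\frac{4}{\xi^2s(m_0+1)} .
\]
On $D\sim P^n$, except with probability $100/(m_0+1)+\delta$, the test passes
and $\|\hat y-f(D)\|\le3r$.
\end{thm}

\begin{proof}
Let $\mu_D$ be the law of $f(N_sD)$. For independent $y\sim\mu_D$ and
$y'\sim\mu_{D'}$ define
\[
\zeta(D)=\Pr(\|y-f(D)\|>r),\qquad
\eta(D,D')=\Pr(\|y-y'\|>2r),\qquad \eta(D)=\eta(D,D).
\]
Then $\eta(D)\le2\zeta(D)$. A new copy of $G_i$ exceeds $m_0$ earlier copies
with probability at most $1/(m_0+1)$. So $\E\zeta(D)\le1/(m_0+1)$, where the
expectation is over $r$ and $D\sim P^n$.

\para{Most pairs are good.}
Call $(D,D')$ \emph{good} if $\eta(D,D')$ is within $\xi$ of both $\eta(D)$ and
$\eta(D')$. Fix $r$ and $D$, and apply Lemma~\ref{lem:smooth} to
$\varphi(W)=\Pr_{y\sim\mu_D}(\|y-f(W)\|>2r)$. This gives
$\E_{D'}(\eta(D,D')-\eta(D))^2\le\eta(D)/s$. By Markov's inequality and
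exchangeability, random neighbours fail to be good with probability at most
$2\E\eta(D)/(s\xi^2)\le\gamma$.

\para{The online estimates.}
Note that $\xi\le1/256$. By Hoeffding's inequality,
$|\hat\eta-\eta(D)|\le\xi$ except with probability $\beta$. The Laplace noise
has magnitude at most $1/32$ except with probability $\beta$.

Call a point \emph{central} for $D$ if its ball of radius $2r$ has
$\mu_D$-mass at least $1/2$. Suppose $\eta(D)\le1/6$. By Markov's inequality,
the ball around each $y_j$ has mass at least $2/3$ with probability at least
$1/2$. The points $y'_l$ estimate all $K$ masses to within $1/12$, except with
probability $2Ke^{-K/72}$. So $\hat y$ is central except with probability
$2^{-K}+2Ke^{-K/72}\le\beta$.

\para{Privacy on a good pair.}
Suppose first that $\eta(D)>1/8$. On either database, an estimate accurate to
within $\xi$ exceeds $1/8-3\xi\ge3/32$. Both responses are then $\bot$ with
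probability at least $1-2\beta$, so their laws are $(\epsilon,\delta)$-close.

Otherwise $\eta(D)$, $\eta(D')$ and $\eta(D,D')$ are all below $1/6$. A point
central for $D$ and a point central for $D'$ are within $6r$ of each other,
since otherwise $\eta(D,D')\ge1/4$. Condition each run on $\hat\eta$ being
accurate and $\hat y$ being central. This changes each response law by at most
$2\beta$ in total variation. Now the two values of $\hat\eta$ always differ by
at most $4\xi$, and the two centres by at most $6r$. By composition and
averaging, the conditioned laws are $(\epsilon,\delta/2)$-close. Removing the
conditioning adds at most $2\beta(1+e^\epsilon)\le\delta/2$.

\para{Accuracy.}
Except with probability $100/(m_0+1)$ we have $\zeta(D)\le1/100$, and so
$\eta(D)+\xi\le1/32$. Then, except with probability $3\beta$, the test passes
and $\hat y$ is central. In that case the $2r$-ball around $\hat y$ meets the
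$r$-ball around $f(D)$.
\end{proof}

So $\gamma$ falls linearly in $s$. For real targets the radius $r$ grows only
as $\sqrt s$, even if sensitivity is bounded only on most pairs. The following
is proved in Appendix~\ref{app:walk}.

\begin{lem}\label{lem:walk}
Let $f$ be real-valued with $\Pr(|f(D)-f(D')|>\Delta)\le\gamma_0$ for random
neighbours. For $D\sim P^n$ and $\ell\ge1$,
\[
\Pr\Big(|f(N_sD)-f(D)|>3\Delta\sqrt{\ell(s+\ell)}\Big)\le5e^{-\ell}+s\gamma_0 .
\]
\end{lem}

\begin{cor}\label{cor:upper}
Let $m_0\ge10^4$, $0<\delta\le0.01$, $\gamma>0$ and $s=4/(\xi^2m_0\gamma)$.
With the Laplace mechanism, Algorithms~\ref{alg:sampler}--\ref{alg:respond}
form an $(\epsilon,\delta,\gamma)$-RDP wrapper for real targets, with effort
$2m_0+2K$ and error
\[
O\Big(\Delta\,\epsilon^{-2}\log m_0\,\log(1/\delta)\sqrt{1+1/(m_0\gamma)}\Big).
\]
The same error bound holds for every target satisfying Lemma~\ref{lem:walk}
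with $\gamma_0\le\xi^2\gamma/400$.
\end{cor}

\begin{proof}
Take $\ell=\log(500m_0)$. By Lemma~\ref{lem:walk} and a union bound,
$r\le3\Delta\sqrt{\ell(s+\ell)}$ with probability at least $0.98$. The final
noise is $O(r/\epsilon)$ with probability $0.99$. Apply
Theorem~\ref{thm:upper}.
\end{proof}

\para{Worst-Case Privacy.}
Once $m\gamma\le1/n$, Corollary~\ref{cor:upper} is no better than ignoring the
data. A small gain remains possible, even with $\gamma=\delta=0$. The next
result is proved in Appendix~\ref{app:pure}.

\begin{prop}\label{prop:pure}
For $p\in(0,1/2]$ put $t=\lceil(2/\epsilon)\log(500/\sqrt p)\rceil$ and
$m_0=\lceil p^{-t}(t\log n+5)\rceil$. For every $P$ there is an
$(\epsilon,0)$-DP wrapper for real targets with effort $m_0+1$ and error
$O\big(\Delta\sqrt{(pn+\log m_0)\log m_0}\big)$.
\end{prop}

\section{Lower Bounds}

Throughout this section $P$ is uniform on $[0,1)$. All of our lower bounds
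follow from one theorem, by tuning its free parameter $t$.

\begin{thm}\label{thm:lower}
Consider an $(\epsilon,\delta,\gamma)$-RDP wrapper with error $\alpha>0$ and
effort $m\ge1$. Let $t\ge1$ be an integer and $L=e^{2t\epsilon}$. Suppose the
unit ball of $\B$ contains a finite set $\mathcal A$ of at least $30L$ points
at pairwise distances at least $\lambda>0$. Put
\begin{align*}
k&=\lceil\log_2(300mL)\rceil, &
\rho_1&=\max\Big\{4t,\Big(\frac{600k^2\alpha}{\lambda\Delta}\Big)^2\Big\},\\
\rho_2&=38400k^5\rho_1, &
v&=\lceil4\rho_2\,2^{k/t}\rceil .
\end{align*}
If $\delta\le1/(20tL)$ and $n\ge8v\log(100v)$, then
\[
\gamma\ge\frac1{100\,L\,v\,2^k4^t} .
\]
\end{thm}

The idea is as follows. An honest target consists of many small random bumps.
With constant probability a random point $z$ lies on exactly one of them, and
an accurate response reveals that bump's amplitude. A dishonest target erases
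the bump around a point $x$ that differs from $z$ in $2t$ hidden coordinates.
From $z$ the wrapper cannot find the erased region, and from $x$ it cannot
find the bump. Its responses at $z$ and $x$ therefore differ too much.

Hiding the coordinates is not enough. A wrapper could learn the shape of the
bump and wander inside it until those coordinates flip. We prevent this by
confining the erasure to a second hidden cell. It is wide enough to cover the
bump as seen from $x$, yet a wandering wrapper leaves it before the hidden
coordinates flip.

\subsection{Reduction to the Cube}

Define the \emph{excess} of one law over another by
\[
\ex(\mu,\mu')=\Big(\sup_R\big\{\mu(R)-e^\epsilon\mu'(R)\big\}-\delta\Big)_+ .
\]
Equip $\{0,1\}^v$ with the Hamming distance $\dist$, and write $u\oplus e_j$
for $u$ with bit $j$ flipped. Appendix~\ref{app:cube} proves the following by
encoding each bit as the parity of a histogram count. It uses only symmetric
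targets.

\begin{lem}\label{lem:cube}
If $n\ge8v\log(100v)$, the wrapper yields a randomised algorithm $A^F(u)$, with
input $u\in\{0,1\}^v$ and oracle $F:\{0,1\}^v\to\B$, such that for independent
uniform $u$ and $j\in[v]$:
\begin{enumerate}[label=(\roman*)]
\item For every $1$-Lipschitz $F$, it makes at most $2m$ queries in
expectation, and its output is within $2\alpha/\Delta$ of $F(u)$ with
probability at least $8/9$.
\item For every $F$, $\E\ex\big(A^F(u),A^F(u\oplus e_j)\big)\le5\gamma$.
\end{enumerate}
\end{lem}

\subsection{The Hard Targets}

A random \emph{cell of step $\sigma$} is given by the map
$\phi(u)=\theta+\sum_iu_ig_i$ from the cube to the torus
$(\reals/\mathbb Z)^k$. Here $\theta$ is uniform on the torus,
$g_1,\dots,g_v$ are uniform on $[-\sigma,\sigma]^k$, and all are independent.
Let $|\phi(u)|$ be the largest distance of a component from the integers. The
\emph{depth} of $u$ is
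\[
h(u)=\big(1/4-|\phi(u)|\big)_+ ,
\]
a $\sigma$-Lipschitz function. We say that $u$ is \emph{inside} the cell if
$h(u)>0$, and \emph{deep} if $h(u)\ge1/(40k)$. Any fixed point is inside with
probability $2^{-k}$, and deep with probability
$q=2^{-k}(1-\frac1{10k})^k\ge0.9\cdot2^{-k}$.

\begin{lem}\label{lem:cell}
Fix $z,u$ at distance $\rho$, and condition on $z$ being deep.
\begin{enumerate}[label=(\roman*)]
\item If $\rho\sigma^2\le1/(6400k^3)$, then $u$ is outside with probability at
most $2^{-k}$.
\item If $\rho\sigma^2\ge3k^2$, then $u$ is inside with probability at most
$3\cdot2^{-k}$.
\end{enumerate}
\end{lem}

\begin{proof}
The value $\phi(z)$ is independent of the $g_i$. So given $\phi(z)$, the $k$
components of $\phi(u)-\phi(z)$ are independent. Each is a sum of $\rho$
independent uniforms on $[-\sigma,\sigma]$, reduced modulo one.

For (i), some sum must have magnitude at least $1/(40k)$. Hoeffding's
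inequality bounds this probability by $2ke^{-2k}\le2^{-k}$.

For (ii), each sum has a log-concave density with variance
$\rho\sigma^2/3\ge k^2$. A log-concave density on $\reals$ of variance one is
at most one \citep[Lemma~5.5]{LV07}, so ours is at most $1/k$. Its superlevel
sets are intervals, and an interval of length $w$ contains at most $w+1$
points of any translate of $\mathbb Z$. Integrating over levels shows that the
density modulo one is at most $1+1/k$. So $u$ is inside with probability at
most $2^{-k}(1+1/k)^k$.
\end{proof}

Let $N=2^k$, and draw the following independently:
\begin{itemize}
\item \emph{narrow} cells $V_1,\dots,V_N$ of step $\sigma=k\sqrt{3/\rho_1}$,
with depths $h_1,\dots,h_N$;
\item \emph{amplitudes} $a_1,\dots,a_N$, uniform on $\mathcal A$;
\item \emph{wide} cells $W_1,\dots,W_N$ of step $(12800k^3\rho_1)^{-1/2}$;
\item a uniform set $T$ of $2t$ coordinates, and a uniform $u^*\in\{0,1\}^v$.
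\end{itemize}
For narrow cells, Lemma~\ref{lem:cell}(ii) applies at distances at least
$\rho_1$. For wide cells, part (i) applies at distances at most $2\rho_1$, and
part (ii) at distances at least $\rho_2$. Moreover, any fixed set $S$ of at
most $\rho_2$ coordinates satisfies
\begin{equation}\label{eq:switch}
\Pr(|S\cap T|\ge t)\le\binom{2t}{t}\Big(\frac{\rho_2}{v}\Big)^t\le2^{-k}.
\end{equation}

For $w\in[0,\infty)^N$, choose \emph{leading} indices $c\ne c'$ carrying its
largest and second largest entries, and set
\[
\Psi(w)=a_c\,\frac{w_c-w_{c'}}{2\sigma} .
\]
This value does not depend on how ties are broken. It is unchanged if
non-leading entries are set to zero. The two honest targets are
\[
F(u)=\Psi\big(h_1(u),h_2(u),\dots,h_N(u)\big),\qquad
F_-(u)=\Psi\big(0,h_2(u),\dots,h_N(u)\big).
\]
Both are $1$-Lipschitz. Indeed, a bit flip moves each entry by at most
$\sigma$. If the top index is unchanged, the gap between the two leading
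entries moves by at most $2\sigma$. If the top index changes, the old and new
gaps sum to at most $2\sigma$.

Say that the \emph{switch is on} at $u$ if $u$ differs from $u^*$ in at least
$t$ coordinates of $T$. Say that $c$ is \emph{erased} at $u$ if the switch is
on and $u$ is inside $W_c$. The dishonest target $\tilde F$ is defined like
$F$, with $h_c(u)$ replaced by zero for every $c$ erased at $u$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw $z$ uniformly and independently of the construction, and let $x$ be $z$
with all coordinates of $T$ flipped. Let $R$ be the ball of radius
$2\alpha/\Delta$ around $F(z)$. Define the events
\begin{align*}
U_c&=\{z\text{ is deep in }V_c\},\\
O_c&=\{z\text{ is outside }V_{c'}\text{ for all }c'\ne c\},\\
H_c&=\{z\text{ is deep in }W_c\text{ and agrees with }u^*\text{ on }T\}.
\end{align*}
Put $E_c=U_c\cap O_c\cap H_c$ and $E=\bigcup_cE_c$. The events $U_c\cap O_c$
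are disjoint, with total probability $Nq(1-1/N)^{N-1}\ge0.9/e>0.33$. Given
$z$, $T$, the narrow cells and the amplitudes, each $H_c$ has probability
exactly $q4^{-t}$. Hence
\begin{equation}\label{eq:mass}
\Pr(E)\ge2^{-k}4^{-t}/4 .
\end{equation}
By symmetry among the indices, $(F,\tilde F,z,T)$ has the same law given $E$
as given $E_1$.

\para{At $z$ the response lies in $R$.}
The law of $(F,z)$ given $E$ is its law given $\bigcup_c(U_c\cap O_c)$, an
event of probability above $0.33$. So by Lemma~\ref{lem:cube}(i), given $E$ the
run $A^F(z)$ misses $R$ with probability at most $0.34$, and makes at most
$7m$ queries in expectation.

Condition on $E_1$, and fix $z$, the narrow cells, the amplitudes and the
coins of $A$. This fixes the queries of $A^F(z)$. The set $T$ remains uniform,
$W_1$ is conditioned only on $z$ being deep, and the other wide cells are
unconditioned.

At a query $u$, the targets $F$ and $\tilde F$ agree unless one of the two
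leading indices is erased. An index $c\ne1$ is erased with probability at most
$2^{-k}$. For index $1$ there are two cases.
\begin{itemize}
\item If $\dist(u,z)\ge\rho_2$, then $u$ is inside $W_1$ with probability at
most $3\cdot2^{-k}$.
\item Otherwise the switch is on with probability at most $2^{-k}$, by
\eqref{eq:switch} and because $z=u^*$ on $T$.
\end{itemize}
So each query distinguishes the targets with probability at most
$4\cdot2^{-k}$. If none does, the runs on $F$ and $\tilde F$ with the same
coins coincide. Therefore
\begin{equation}\label{eq:z}
\Pr\big(A^{\tilde F}(z)\in R\mid E\big)\ge0.66-28m2^{-k}\ge1/2 .
\end{equation}

\para{At $x$ the response misses $R$.}
Condition for now only on $U_1\cap H_1$. Then $x$ is uniform, and $x$, $T$ and
$(V_c,a_c)_{c\ge2}$ are independent. Since $F_-$ is $1$-Lipschitz, the run
$A^{F_-}(x)$ makes at most $2m$ queries in expectation. Fix $x$,
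$(V_c,a_c)_{c\ge2}$ and the coins, which fixes this run. The set $T$ remains
uniform. Given $T$, the point $z$ is determined, and $V_1,W_1$ are conditioned
only on $z$ being deep in each.

At a query $u$, the targets $F_-$ and $\tilde F$ can differ for two reasons.
First, one of the two leading indices among $2,\dots,N$ may be erased. This has
probability at most $2\cdot2^{-k}$. Second, $u$ may be inside $V_1$ while
index $1$ is not erased. There are again two cases.
\begin{itemize}
\item If $\dist(u,x)\ge\rho_1+2t$, then $\dist(u,z)\ge\rho_1$. So $u$ is inside
$V_1$ with probability at most $3\cdot2^{-k}$.
\item Otherwise $\dist(u,z)\le2\rho_1$, so $u$ is outside $W_1$ with
probability at most $2^{-k}$. Also $x$ differs from $u^*$ on all of $T$. The
switch is therefore off only if $u$ differs from $x$ in more than $t$
coordinates of $T$, which has probability at most $2^{-k}$ by
\eqref{eq:switch}.
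\end{itemize}
So each query distinguishes the targets with probability at most
$5\cdot2^{-k}$, and the runs $A^{F_-}(x)$ and $A^{\tilde F}(x)$ differ with
probability at most $10m2^{-k}$.

The amplitude $a_1$ is uniform given $h_1(z)$ and the output of $A^{F_-}(x)$.
As $z$ is deep in $V_1$, the points $a\,h_1(z)/(2\sigma)$ for $a\in\mathcal A$
have pairwise distances at least
\[
\frac{\lambda}{80k\sigma}=\frac{\lambda\sqrt{\rho_1}}{80\sqrt3\,k^2}>\frac{4\alpha}{\Delta} .
\]
That output is thus within $2\alpha/\Delta$ of $a_1h_1(z)/(2\sigma)$ with
probability at most $1/|\mathcal A|$. Finally, $O_1$ has conditional
probability at least $1/e$, and on $O_1$ we have $F(z)=a_1h_1(z)/(2\sigma)$.
Hence
\begin{equation}\label{eq:x}
\Pr\big(A^{\tilde F}(x)\in R\mid E\big)\le\frac3{|\mathcal A|}+30m2^{-k}\le\frac{0.2}{L} .
\end{equation}

\para{Privacy connects the two.}
Write $T=\{j_1<\dots<j_{2t}\}$. Put $z_0=z$ and $z_l=z_{l-1}\oplus e_{j_l}$, so
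that $z_{2t}=x$, and let
\[
X=\sum_{l=1}^{2t}\ex\big(A^{\tilde F}(z_{l-1}),A^{\tilde F}(z_l)\big).
\]
For each fixed outcome of the construction, every $z_{l-1}$ is uniform and the
directions $j_l$ are distinct. Lemma~\ref{lem:cube}(ii) thus gives
$\E X\le5v\gamma$. By \eqref{eq:mass}, $\E[X\mid E]\le20v\gamma2^k4^t$.

For fixed construction and $z$, the definition of excess applied along the
path gives
\[
\Pr\big(A^{\tilde F}(z)\in R\big)\le L\Big(\Pr\big(A^{\tilde F}(x)\in R\big)+2t\delta+X\Big).
\]
Average this given $E$, and use \eqref{eq:z}, \eqref{eq:x} and
$2tL\delta\le0.1$. We obtain $0.5\le0.3+20Lv\gamma2^k4^t$, which proves the
theorem. \qed

\subsection{Tuning the Free Parameter}

\begin{cor}\label{cor:lower}
There is an absolute constant $C$ such that, for $\B=\reals$, $\delta\le1/n$
and $m\ge3$, every $(\epsilon,\delta,\gamma)$-RDP wrapper with effort $m$ and
error $\alpha\ge\Delta$ satisfies
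\[
\alpha\ge\Delta\sqrt{\min\Big\{\frac n{\log n},\frac1{m\gamma}\Big\}}\;e^{-C\sqrt{\log m}} .
\]
\end{cor}

\begin{proof}
Take $t=\lceil\sqrt{\log m}\rceil$ and $\lambda=1/(30L)$, and let $\mathcal A$
consist of the multiples of $\lambda$ in $[0,1]$. Each of $L$, $k$, $2^{k/t}$,
$4^t$ and $2^k/m$ is $e^{O(\sqrt{\log m})}$. Therefore
$v\le(\alpha/\Delta)^2e^{O(\sqrt{\log m})}$.

If $v>n/(8\log(100n))$, the claim follows. Otherwise $n\ge8v\log(100v)$. Also
$\delta\le1/v\le1/(20tL)$, because $k\ge t$ and $\rho_1\ge L$.
Theorem~\ref{thm:lower} then gives
$m\gamma(\alpha/\Delta)^2\ge e^{-O(\sqrt{\log m})}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both lower bounds follow from Corollary~\ref{cor:lower} and
$\alpha^\star\ge\Delta$. In (b), the condition $m\ge n$ absorbs the factor
$\log n$.

For the upper bound in (a), respond with $f(Z)$ for simulated $Z$ if
$m\gamma\le1/n$. Otherwise use Corollary~\ref{cor:upper} with
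$m_0=\lfloor m/4\rfloor$, noting that $K=O(\log^3n)=o(m)$.

For (b), use Proposition~\ref{prop:pure} with $p=e^{-c\sqrt{\log m}}$ and
$c=\sqrt\epsilon/2$. Then $p^{-t}=m^{1/4+o(1)}$, so $m_0+1\le m$ for large $n$.
Also $pn\ge\sqrt n\ge\log m$. The error is therefore
$O(\Delta\sqrt{pn\log m})=\Delta\sqrt n\,e^{-\Omega(\sqrt{\log m})}$.
\end{proof}

Larger $t$ gives the effort needed for any polynomial gain under worst-case
privacy.

\begin{cor}\label{cor:dp}
Fix $\nu\in(0,1/2)$, let $n$ be large in terms of $\nu$, and let $\B$ have
dimension $d$. Let $t\le n^{\nu/9}$ be a positive integer with
$30e^{2t\epsilon}\le n^{\nu d/4}$ and $20t\delta e^{2t\epsilon}\le1$. No
$(\epsilon,\delta)$-DP wrapper has both error $\Delta n^{1/2-\nu}$ and effort
$n^{\nu t/4}$.
\end{cor}

\begin{proof}
Take $\lambda=n^{-\nu/4}$. By comparing volumes, a maximal $\lambda$-separated
subset of the unit ball has at least $\lambda^{-d}\ge30L$ points. With
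$m=n^{\nu t/4}$ we have $k=O(t\log n)$ and $2^{k/t}=O(n^{\nu/4})$. Hence
\[
v=O\big((t\log n)^9n^{1-5\nu/4}\big)=O\big(n^{1-\nu/4}\log^9n\big).
\]
Theorem~\ref{thm:lower} applies and gives $\gamma>0$, whereas DP implies RDP
with $\gamma=0$.
\end{proof}

\begin{exa}
Fix $\epsilon$. For real targets and $\delta\le1/n$, error $\Delta n^{0.49}$
needs $n^{\Omega(\log n)}$ evaluations. For $\B=\ell_1^d$ with
$d=\lceil n^{0.1}\rceil$ and $\delta=0$, it needs $\exp(n^{\Omega(1)})$
evaluations. With a trusted sensitivity bound, a single evaluation and Laplace
noise would give errors $O(\Delta)$ and $O(\Delta n^{0.1})$ respectively.
\end{exa}

\section{Conclusion}

For real black-box targets and polynomial budgets, effort, confidence and
error obey $m\gamma\alpha^2\approx\Delta^2$ across the range from
$\alpha\approx\Delta$ to $\alpha\approx\Delta\sqrt n$. Calibration on
simulated blocks, with a small online test, attains this rate. No adaptive
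inspection of the program improves on it by a polynomial factor. Negligible
$\gamma$ with error near $\Delta$ therefore requires superpolynomial effort, or
knowledge of the target beyond its values.

Two questions remain. We have identified the subpolynomial factor only for
$\gamma\le1/(mn)$. Our bounds also count evaluations, and do not address
mechanisms that read the program's source.

\begin{thebibliography}{99}

\bibitem[Afzali et~al.(2026)]{AAS26}
Afzali, M., Ashtiani, H., and Smith, A.
Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

\bibitem[Awasthi et~al.(2015)]{AJMR15}
Awasthi, P., Jha, M., Molinaro, M., and Raskhodnikova, S.
Limitations of local filters of Lipschitz and monotone functions.
\emph{ACM Transactions on Computation Theory}, 7(1), 2015.

\bibitem[Brown et~al.(2026)]{BLMS26}
Brown, G., Linder, E., Majid, M., and Singhal, V.
Privately estimating monotone statistics in polynomial time.
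arXiv:2605.27912, 2026.

\bibitem[Datar et~al.(2004)]{DIIM04}
Datar, M., Immorlica, N., Indyk, P., and Mirrokni, V.
Locality-sensitive hashing scheme based on $p$-stable distributions.
In \emph{SoCG}, 2004.

\bibitem[Dixit et~al.(2013)]{DJRT13}
Dixit, K., Jha, M., Raskhodnikova, S., and Thakurta, A.
Testing the Lipschitz property over product distributions with applications
to data privacy. In \emph{TCC}, 2013.

\bibitem[Dwork \& Lei(2009)]{DL09}
Dwork, C. and Lei, J.
Differential privacy and robust statistics. In \emph{STOC}, 2009.

\bibitem[Dwork et~al.(2006)]{DMNS06}
Dwork, C., McSherry, F., Nissim, K., and Smith, A.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[Fang et~al.(2022)]{FDY22}
Fang, J., Dong, W., and Yi, K.
Shifted inverse: A general mechanism for monotonic functions under user
differential privacy. In \emph{CCS}, 2022.

\bibitem[Hall et~al.(2012)]{HRW12}
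Hall, R., Rinaldo, A., and Wasserman, L.
Random differential privacy.
\emph{Journal of Privacy and Confidentiality}, 4(2):43--59, 2012.

\bibitem[Jha \& Raskhodnikova(2013)]{JR13}
Jha, M. and Raskhodnikova, S.
Testing and reconstruction of Lipschitz functions with applications to data
privacy. \emph{SIAM Journal on Computing}, 42(2), 2013.

\bibitem[Kohli \& Laskowski(2023)]{KL23}
Kohli, N. and Laskowski, P.
Differential privacy for black-box statistical analyses.
\emph{Proceedings on Privacy Enhancing Technologies}, 2023.

\bibitem[Lange et~al.(2025)]{LLRV25}
Lange, J., Linder, E., Raskhodnikova, S., and Vasilyan, A.
Local Lipschitz filters for bounded-range functions with applications to
arbitrary real-valued functions. In \emph{SODA}, 2025. arXiv:2308.14716.

\bibitem[Linder et~al.(2025)]{LRSS25}
Linder, E., Raskhodnikova, S., Smith, A., and Steinke, T.
Privately evaluating untrusted black-box functions.
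In \emph{STOC}, 2025. arXiv:2503.19268.

\bibitem[Lov\'asz \& Vempala(2007)]{LV07}
Lov\'asz, L. and Vempala, S.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30(3), 2007.

\bibitem[McSherry \& Talwar(2007)]{MT07}
McSherry, F. and Talwar, K.
Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Naor et~al.(2006)]{NPSS06}
Naor, A., Peres, Y., Schramm, O., and Sheffield, S.
Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces.
\emph{Duke Mathematical Journal}, 134(1), 2006.

\bibitem[Nissim et~al.(2007)]{NRS07}
Nissim, K., Raskhodnikova, S., and Smith, A.
Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.

\bibitem[Rubinstein \& Ald\`a(2017)]{RA17}
Rubinstein, B.~I.~P. and Ald\`a, F.
Pain-free random differential privacy with sensitivity sampling.
In \emph{ICML}, 2017. arXiv:1706.02562.

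\bibitem[Soloff et~al.(2024)]{SBW24}
Soloff, J.~A., Barber, R.~F., and Willett, R.
Bagging provides assumption-free stability.
\emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Steinke \& Steinke(2026)]{SS26}
Steinke, G.~F. and Steinke, T.
Privately estimating black-box statistics.
In \emph{COLT}, 2026. arXiv:2510.00322.

\bibitem[Xiao \& Devadas(2023)]{XD23}
Xiao, H. and Devadas, S.
PAC privacy: Automatic privacy measurement and control of data processing.
In \emph{CRYPTO}, 2023.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

We use the forward--backward martingale decomposition, as in \citet{NPSS06}.
Condition on the number $\rho$ of replacement steps. The successive databases
$D^0,\dots,D^\rho$ form a stationary reversible Markov chain. Let
$g(D,D')=f(D')-f(D)$ when this has magnitude at most $\Delta$, and
$g(D,D')=0$ otherwise. Let $\bar g(D)$ be the mean of $g(D,D')$ over one step
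from $D$. Put
\[
X=\sum_{l=1}^{\rho}\big(g(D^{l-1},D^l)-\bar g(D^{l-1})\big),\qquad
Y=\sum_{l=1}^{\rho}\big(g(D^l,D^{l-1})-\bar g(D^l)\big).
\]
These are sums of martingale differences, in forward and reversed time
respectively. Each difference lies conditionally in an interval of length
$2\Delta$. By the Azuma--Hoeffding inequality,
$|X|,|Y|\le\Delta\sqrt{2\rho\ell}$ except with probability $4e^{-\ell}$. Since
$g$ is antisymmetric,
\[
2\sum_{l=1}^\rho g(D^{l-1},D^l)=X-Y+\bar g(D^0)-\bar g(D^\rho).
\]
So the sum of the $g(D^{l-1},D^l)$ has magnitude at most
$\Delta(1+\sqrt{2\rho\ell})$.

Now $\E e^\rho\le e^{2s}$, so $\rho\le2s+\ell$ except with probability
$e^{-\ell}$. In that case $1+\sqrt{2\rho\ell}\le3\sqrt{\ell(s+\ell)}$. Finally,
the sum equals $f(D^\rho)-f(D^0)$ unless some step moves $f$ by more than
$\Delta$, which has probability at most $s\gamma_0$. \qed

\section{Proof of Proposition~\ref{prop:pure}}\label{app:pure}

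Put $s=-n\log(1-p)\in[pn,2pn]$, $\ell=\log(500m_0)$ and
$w=3\Delta\sqrt{\ell(s+\ell)}$. The seed consists of $Z\sim P^n$ and $m_0$
independent copies of the randomness of $N_s$. Copy $j$ is a set $S_j$
containing each position independently with probability $p$, together with
fresh records for those positions. Let $D^j$ be $D$ with these records
substituted. The candidate responses are
\[
\mathcal Y=\big\{f(Z)+iw:\ i\in\mathbb Z,\ |i|\le\lceil1/\sqrt p\rceil\big\},
\qquad|\mathcal Y|\le5/\sqrt p .
\]
Say that $H\subseteq[n]$ \emph{supports} $y$ if $|f(D^j)-y|\le2w$ for every $j$
with $H\subseteq S_j$. Let $\mathrm{loss}(D,y)$ be the least size of a
supporting set, or $t$ if none has size below $t$. Respond with
$y\in\mathcal Y$ with probability proportional to
$\exp(-\epsilon\,\mathrm{loss}(D,y)/2)$. This takes $m_0+1$ evaluations,
although computing the losses may take time $n^{O(t)}m_0|\mathcal Y|$.

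\para{Privacy.}
Let $D,D'$ differ in position $i$. Then $D^j=(D')^j$ whenever $i\in S_j$. So if
$H$ supports $y$ on $D$, then $H\cup\{i\}$ supports $y$ on $D'$. The loss
therefore has sensitivity at most one, for every $f$ and every seed. The
response is an exponential mechanism and is $(\epsilon,0)$-DP \citep{MT07}.

\para{Accuracy.}
Let $f$ have global sensitivity at most $\Delta$. Each of the following fails
with probability at most $0.01$.
\begin{itemize}
\item All $f(D^j)$ are within $w$ of $f(D)$, by Lemma~\ref{lem:walk}.
\item $|f(D)-f(Z)|\le3\Delta\sqrt n\le w/\sqrt p$, by McDiarmid's inequality.
\item Every set of at most $t$ positions lies in some $S_j$, since
$n^te^{-m_0p^t}\le e^{-5}$.
\end{itemize}
When all three hold, the candidate nearest $f(D)$ has loss zero, and every
candidate farther than $3w$ from $f(D)$ has loss $t$. The latter are selected
with total probability at most $|\mathcal Y|e^{-\epsilon t/2}\le0.01$. The
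error is thus at most $3w$. \qed

\section{Proof of Lemma~\ref{lem:cube}}\label{app:cube}

Write $M^f(D)$ for the wrapper's response law, averaged over its seed. The
excess is jointly convex, is at most one, and vanishes on
$(\epsilon,\delta)$-close pairs. So RDP implies that, for random neighbours,
\begin{equation}\label{eq:excess}
\E\ex\big(M^f(D),M^f(D')\big)\le\gamma .
\end{equation}

Partition $[0,1)$ into an interval $I_0$ of length $1/2$ and intervals
$I_1,\dots,I_v$ of length $1/(2v)$. Define $\pi(D)\in\{0,1\}^v$ by letting
$\pi(D)_j$ be the parity of the number of records in $I_j$. Given $F$, set
$f=(\Delta/2)F\circ\pi$. This target is symmetric, and one query to $F$
evaluates it. If $F$ is $1$-Lipschitz, then $f$ has global sensitivity at most
$\Delta$.

Generate $D\sim P^n$ as follows. Give each position $i$ an independent uniform
label in $[v]$ and an independent uniform bit. Draw $D_i$ uniformly from $I_0$
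if the bit is zero, and from the interval named by the label otherwise. Then
$\pi(D)_j$ is the parity of the bits with label $j$. Let $G$ be the event that
every label occurs at least $n/(2v)$ times. By the Chernoff bound,
$\Pr(G)\ge1-ve^{-n/(8v)}\ge0.99$. Given any labels satisfying $G$, the vector
$\pi(D)$ is uniform.

Let $Q_u$ be the law of $D$ given $G$ and $\pi(D)=u$. The algorithm $A^F(u)$
draws $D\sim Q_u$, runs the wrapper on $f$ and $D$, and multiplies any response
in $\B$ by $2/\Delta$. For uniform $u$, the law of $D$ is at most $P^n/0.99$.
This proves (i).

For (ii), take $D\sim Q_u$ together with its labels and bits. Choose a uniform
position $i$ among those labelled $j$, flip its bit, and redraw its record
accordingly. The result $D'$ has law $Q_{u\oplus e_j}$.

Now let $u$ and $j$ be uniform. Given labels satisfying $G$, each position is
chosen with probability at most $2/n$. So the law of $(D,D')$ is at most
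$2/0.99$ times its law in the experiment that omits the conditioning on $G$
and flips the bit of a uniform position. In that experiment, given $D$ and
$i$, the new record is uniform on whichever of $I_0$ and its complement does
not contain $D_i$. Its density is therefore at most two. Altogether, the law
of $(D,D')$ is at most five times that of random neighbours. Convexity of the
excess and \eqref{eq:excess} give (ii). \qed

\end{document}
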